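# Uniform low rank matrix recovery from orthonormal bases sampled from a 3-design

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a hermitian $n\times n$ matrix from its diagonals in $L$ orthonormal bases, drawn independently from a 3-design with basis structure. Random stabilizer bases are the main example. Guarantees that hold for all low rank matrices at once have so far needed a number of bases at least linear in $n$. We prove that $L=O(r\sqrt n\,\log(n)\log^2(2r))$ bases suffice. With high probability, nuclear norm minimization then recovers every matrix of rank at most $r$, stably under noise. This is sublinear in $n$ for $r=o(\sqrt n/\log^3 n)$, and it extends to approximate designs with relative error at most $1/(300r)$. For pure quantum states, $O(n^{2/3}\log n)$ bases from a 3-design preserve all trace distances up to a constant factor. We also show that uniform recovery from random stabilizer bases requires $\Omega(\log^2 n)$ of them. The upper bounds come from a collision test on copies of the unknown matrix, which takes the place of a covering argument.

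**Index Terms**—Low rank matrix recovery, uniform guarantees, spherical designs, stabilizer states, quantum state tomography

## I. INTRODUCTION

### A. Uniform recovery of low rank matrices

Let $H^n$ be the space of hermitian $n\times n$ matrices, $n\ge2$, with nuclear norm $\|\cdot\|_*$ and Frobenius norm $\|\cdot\|_F$. Suppose that $X\in H^n$ is observed through a linear map $\mathcal A$, and that the data $y$ obey $\|y-\mathcal A(X)\|_2\le\xi$. If $X$ has low rank, the standard estimator [2] is a solution of

$$
\min_{Z\in H^n}\|Z\|_*\quad\text{subject to}\quad\|\mathcal A(Z)-y\|_2\le\xi. \tag{1}
$$

For a random map $\mathcal A$ there are two kinds of guarantees. A *non-uniform* guarantee fixes $X$ first and shows that most maps recover it. A *uniform* guarantee shows that most maps recover all matrices of a given rank. The second kind is needed when a measurement scheme is chosen once and the signal may depend on that choice.

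### B. Sampling vectors and sampling bases

Uniform recovery is well understood when the scalar measurements are independent. A total of $rn\,\mathrm{polylog}(n)$ measurements suffices for Pauli observables [3] and for projectors onto elements of a 4-design [4], [5]. There are also guarantees for Clifford orbits [6] and for 3-designs [7].

A quantum experiment, however, yields the $n$ outcome probabilities of a whole basis, and its cost depends on the number of bases. A constant number of Haar-random bases [8], or five specially constructed bases [9], suffice for pure states. Kueng [1] proposed to draw the bases from a $t$-design, because such bases can be implemented efficiently. He stated a non-uniform, noiseless guarantee for $t\ge3$ which, at fixed rank, uses of order $t\,n^{2/t}\log^2n$ bases. He expected rates that are optimal up to logarithms already for $t=3$ or $t=4$.

For a *fixed* quantum state, much better bounds are now known [10], [11]. In particular, Cho and Kim [11] estimate a fixed state of rank $r$ from $r$ random Clifford bases, up to factors polylogarithmic in the dimension and the inverse accuracy.

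The uniform problem has not seen comparable progress. The best result we know for bases sampled from a 3-design is due to Yang, Xiao and Zhu [12, Proposition 9]. It shows that $O(n)$ bases stably separate all pure states. These bases produce $O(n^2)$ numbers, which is the number of entries of an arbitrary matrix. We show that a polynomial saving is possible for every 3-design with basis structure.

## II. UNIFORM RECOVERY FROM ORTHONORMAL BASIS MEASUREMENTS

For an orthonormal basis $B=(b_1,\dots,b_n)$ of $\mathbb C^n$, write

$$
P_B(X)=\big(\langle b_i,Xb_i\rangle\big)_{i=1}^n\in\mathbb R^n .
$$

Given bases $B_1,\dots,B_L$, the measurement map is

$$
\mathcal A(X)=\sqrt{n/L}\,\big(P_{B_1}(X),\dots,P_{B_L}(X)\big)\in\mathbb R^{Ln}. \tag{2}
$$

We address the following question:

> Do $o(n)$ bases, drawn independently from a design of constant order, suffice to recover all matrices of small rank simultaneously?

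We use a weighted and approximate version of the notion introduced in [1].

**Definition 1** (approximate 3-design with basis structure). *Let $\nu$ be a probability distribution on orthonormal bases of $\mathbb C^n$. Let $b$ be a uniformly random element of a basis drawn from $\nu$, and let $h$ be a Haar-random unit vector. We call $\nu$ an $\varepsilon$-approximate 3-design with basis structure if*

$$
(1-\varepsilon)\,\mathbb E(hh^*)^{\otimes3}\preceq\mathbb E(bb^*)^{\otimes3}\preceq(1+\varepsilon)\,\mathbb E(hh^*)^{\otimes3}. \tag{3}
$$

Condition (3) constrains only the distribution of a single basis vector. For $n=2^k$, the uniform distribution on stabilizer bases satisfies it with $\varepsilon=0$ [14]. The columns of suitable random circuits of depth $O(\log(k/\varepsilon))$ on a line of $k$ qubits satisfy it as well [15].

Let $\sigma_r(X)$ be the nuclear norm distance from $X$ to the matrices of rank at most $r$. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

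**Theorem 2** (Uniform recovery). *Let $1\le r\le n$, and let $\nu$ be an $\varepsilon$-approximate 3-design with basis structure, where $\varepsilon\le1/(300r)$. Draw*

$$
L\ge C\,r\sqrt n\,\log(n)\log^2(2r) \tag{4}
$$

*bases independently from $\nu$. With probability at least $1-e^{-cL/r}$, the following holds for all $X\in H^n$, all $\xi\ge0$ and all $y$ with $\|y-\mathcal A(X)\|_2\le\xi$. Every solution $X^\sharp$ of (1) obeys*

$$
\|X^\sharp-X\|_F\le\max\Big\{\frac{\sigma_r(X)}{\sqrt r},\,136\,\xi\Big\}. \tag{5}
$$

*In particular, every matrix of rank at most $r$ is recovered exactly from noiseless data.*

At fixed rank, the number of scalar measurements drops from $O(n^2)$ to $O(n^{3/2}\log n)$. For $t=3$, the theorem also lowers the exponent $2/3$ of the non-uniform result in [1] to $1/2$. It covers noise and approximate designs, both of which were deferred there. The noise term in (5) has the natural scale: for an exact design and traceless $Z$, one has $\mathbb E\|\mathcal A(Z)\|_2^2=\frac n{n+1}\|Z\|_F^2$.

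We do not reach a uniform rate of $r\,\mathrm{polylog}(n)$, and (4) is sublinear only for $r=o(\sqrt n/\log^3n)$. We can, however, rule out a uniform rate of $Cr\log n$ for general 3-designs.

**Proposition 3** (Lower bound for stabilizer bases). *Let $n=2^k$, and draw $L\le k^2/12$ stabilizer bases independently and uniformly. With probability tending to one as $k\to\infty$, there are $n$ mutually orthogonal rank-one projectors that all produce the same data.*

For arbitrary families of stabilizer bases, a lower bound of $k+1$ is proved in [12]. Proposition 3 is an analogue of the lower bound of Błasiok et al. [22] for subsampled Walsh matrices.

The difficulty behind Theorem 2 is a shortage of randomness. A stabilizer basis is described by $O(\log^2n)$ bits, while a net of the rank-one projectors has $e^{cn}$ elements. A union bound over a net is therefore unavailable when $L\approx\sqrt n$.

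Instead, we turn a matrix $Z$ into a quantum state. We test whether a basis detects $Z$ by measuring $\ell$ copies of this state and counting coinciding outcomes. At fixed rank, $\ell=O(\sqrt n)$ copies suffice. The acceptance probability is *linear* in the $\ell$-th tensor power of the state. A single matrix concentration inequality therefore controls all $Z$ at once, at a cost of $O(\ell\log n)$ bases. The test occurs only in the proof.

The ingredients have precedents. Kerenidis and de Wolf [16] used quantum encodings to bound locally decodable codes. Briët and Gopi [17] combined tensor powers, the birthday paradox and matrix concentration to bound Gaussian widths. Aaronson [18] showed that expectations of two-outcome measurements generalize from a sample whose size is logarithmic in the dimension. Collision tests go back to [19], [20], and the strategy of bounding small-ball probabilities from one side is Mendelson's [13].

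## III. APPLICATION: QUANTUM STATE TOMOGRAPHY

A density operator is a positive semidefinite matrix $\rho\in H^n$ of unit trace, and $P_B(\rho)$ is its outcome distribution in the basis $B$. All density operators have the same nuclear norm. As in [5], a least squares fit can therefore replace (1), and no bound on the noise has to be known.

**Corollary 4** (One set of bases for all states). *On the event of Theorem 2, the following holds for every density operator $\rho$ and every $e\in\mathbb R^{Ln}$. If $y=\mathcal A(\rho)+e$ and $\rho^\sharp$ minimizes $\|\mathcal A(\cdot)-y\|_2$ over density operators, then*

$$
\|\rho^\sharp-\rho\|_F\le\max\big\{\sigma_r(\rho)/\sqrt r,\ 136\,\|e\|_2\big\}.
$$

*In particular, the exact outcome distributions determine every state of rank at most $r$ among all states.*

By [15], the required bases on $k$ qubits can be measured with one-dimensional circuits of depth $O(\log(2kr))$.

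The distinguishability of two states is governed by the $\ell_1$-distance of their outcome distributions. For pure states we control this distance too, using more bases.

**Theorem 5** (Uniform distinguishability of pure states). *Let $\nu$ be an $\varepsilon$-approximate 3-design with basis structure, where $\varepsilon\le1/24$. Draw $L\ge Cn^{2/3}\log n$ bases independently from $\nu$. With probability at least $1-e^{-cL}$, every $Z\in H^n$ of rank at most two obeys*

$$
\frac1L\sum_{l=1}^L\|P_{B_l}(Z)\|_1\ge c\,\|Z\|_* . \tag{6}
$$

This applies to the difference of any two pure states. It also bounds the *Fisher floor* of [12], which is the smallest ratio of classical to quantum Fisher information over all pure states and tangent directions.

Indeed, let $u,v$ be orthonormal and put $Z=uv^*+vu^*$. The quantum Fisher information at $uu^*$ in direction $Z$ is $4=\|Z\|_*^2$. Consider the measurement that picks one of the $L$ bases at random. It has outcome probabilities $p_{l,i}=P_{B_l}(uu^*)_i/L$, with derivatives $\dot p_{l,i}=P_{B_l}(Z)_i/L$. Since $\dot p_{l,i}=0$ whenever $p_{l,i}=0$, Cauchy–Schwarz and (6) give

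$$
\sum_{p_{l,i}>0}\frac{\dot p_{l,i}^2}{p_{l,i}}\ge\Big(\sum_{l,i}|\dot p_{l,i}|\Big)^2\ge4c^2 .
$$

So $O(n^{2/3}\log n)$ bases yield a dimension-independent Fisher floor. The bound in [12] is $O(n)$, and the optimal number is left open there.

## IV. PROOFS

### A. From tests to uniform bounds

Let $Z\in H^n$ have $\|Z\|_*=1$. Split it into positive and negative parts, $Z=Z_+-Z_-$, so that $|Z|=Z_++Z_-$. Each basis $B$ defines a probability distribution

$$
p_{B,Z}(g,i)=\langle b_i,Z_gb_i\rangle\qquad\text{on }\{+,-\}\times\{1,\dots,n\}.
$$

A *test on $\ell$ samples* is a $\{0,1\}$-valued function $\varphi$ of $\ell$ pairs $(g,i)$. It depends on neither $B$ nor $Z$. Let $\alpha(B,Z)$ be the probability that $\varphi$ accepts $\ell$ independent samples from $p_{B,Z}$.

**Lemma 6.** *Let $B,B_1,\dots,B_L$ be independent bases with an arbitrary common distribution. Fix a test on $\ell$ samples and $\eta\in(0,1)$. With probability at least $1-\eta$, every $Z\in H^n$ with $\|Z\|_*=1$ obeys*

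$$
\sum_{l=1}^L\alpha(B_l,Z)\ge\frac L2\,\mathbb E\,\alpha(B,Z)-\ell\log(2n)-\log(1/\eta).
$$

*Proof.* The matrix $\omega_Z=Z_+\oplus Z_-$ is a density operator on $\mathbb C^{2n}$. Let $E^B_{+,i}$ and $E^B_{-,i}$ be the projectors onto $b_i\oplus0$ and $0\oplus b_i$. Define

$$
M_B=\sum_{o_1,\dots,o_\ell}\varphi(o_1,\dots,o_\ell)\,E^B_{o_1}\otimes\dots\otimes E^B_{o_\ell},
$$

where each $o_a$ ranges over the pairs $(g,i)$. This is an orthogonal projector on a space of dimension $D=(2n)^\ell$. It does not depend on $Z$, and

$$
\alpha(B,Z)=\operatorname{tr}\big(M_B\,\omega_Z^{\otimes\ell}\big). \tag{7}
$$

Put $\bar M=\mathbb EM_B$. We have $e^{-M_B}\preceq I-M_B/2$. Operator monotonicity of the logarithm gives

$$
\log\mathbb Ee^{-M_B}\preceq\log(I-\bar M/2)\preceq-\bar M/2 .
$$

For a fixed hermitian $G$ and a bounded random hermitian $Y$, Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{G+Y}\le\operatorname{tr}\exp(G+\log\mathbb Ee^Y)$ [21, Corollary 3.3]. Apply this once for each $B_l$, and use that the trace exponential is monotone:

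$$
\mathbb E\operatorname{tr}\exp\Big(\frac L2\bar M-\sum_lM_{B_l}\Big)\le\operatorname{tr}\exp\Big(\frac L2\bar M+L\log\mathbb Ee^{-M_B}\Big)\le D .
$$

By Markov's inequality, with probability at least $1-\eta$,

$$
\frac L2\bar M-\sum_lM_{B_l}\preceq\log(D/\eta)\,I .
$$

On this event, take the trace against $\omega_Z^{\otimes\ell}$ and use (7). ∎

### B. A collision test

For $\|Z\|_*=1$, put $x=P_B(Z)$ and $q=P_B(|Z|)$. These are the difference and the sum of the two halves of $p_{B,Z}$. Hence $q$ is a probability vector and $|x_i|\le q_i$. Define

$$
S=S(B,Z)=n\sum_ix_i^2,\qquad K=K(B,Z)=n\sum_iq_i^2 .
$$

Then $S\le K$ and $K\ge1$. Write $S_l$ and $K_l$ for the values at $B_l$, so that

$$
\|\mathcal A(Z)\|_2^2=\frac1L\sum_{l=1}^LS_l. \tag{8}
$$

**Lemma 7.** *For $\tau\in(0,1]$ and $\delta\in(0,1/4]$, there is a test on at most $C\sqrt n\,\tau^{-1}\log(1/\delta)$ samples such that, for all $B$ and all $Z$ with $\|Z\|_*=1$:*

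*(a) if $S\ge\tau$ and $K\le18$, then $\alpha(B,Z)\ge1-\delta$;*

*(b) if $S\le\tau/2$ or $K>36$, then $\alpha(B,Z)\le\delta$.*

*Proof.* Take $m=\lceil2000\sqrt n/\tau\rceil$ samples $(g_a,i_a)$, and read $g_a$ as $\pm1$. Form

$$
U=\frac n{\binom m2}\sum_{a<a'}g_ag_{a'}\mathbf 1\{i_a=i_{a'}\},\qquad
V=\frac n{\binom m2}\sum_{a<a'}\mathbf 1\{i_a=i_{a'}\}.
$$

Then $\mathbb EU=S$ and $\mathbb EV=K$.

The variance of $U$ is the average covariance of two terms $n\,g_ag_{a'}\mathbf 1\{i_a=i_{a'}\}$. Terms with disjoint index pairs are independent. A fraction of at most $4/m$ of the combinations share exactly one index, and their covariance is at most

$$
n^2\sum_iq_ix_i^2\le n\|q\|_2\,S=\sqrt{nK}\,S .
$$

A fraction of at most $4/m^2$ share both indices, and their covariance is at most $n^2\sum_iq_i^2=nK$. The same calculation applies to $V$, with $q$ in place of $x$. With $\theta=\sqrt n/m\le\tau/2000$, we obtain

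$$
\operatorname{Var}U\le4\theta\sqrt K\,S+4\theta^2K,\qquad
\operatorname{Var}V\le4\theta K^{3/2}+4\theta^2K .
$$

Put $S'=\max\{S,\tau\}$. If $K\le36$, then $\operatorname{Var}U\le24\theta S+144\theta^2\le S'^2/80$. For every $K\ge1$, we have $\operatorname{Var}V\le K^2/320$. Chebyshev's inequality gives

$$
\Pr\big(|U-S|\ge S'/4\big)\le\tfrac15\quad\text{if }K\le36,\qquad
\Pr\big(|V-K|\ge K/4\big)\le\tfrac1{20}. \tag{9}
$$

Say that the $m$ samples *pass* if $U\ge3\tau/4$ and $V\le27$.

- In case (a), both bounds in (9) apply, and the samples pass with probability at least $3/4$.
- If $K>36$, the second bound shows that they pass with probability at most $1/20$.
- If $K\le36$ and $S\le\tau/2$, the first bound shows that they pass with probability at most $1/5$.

Run $R=\lceil8\log(1/\delta)\rceil$ independent rounds, and accept if more than half pass. By Hoeffding's inequality, the error probability in each case is at most $e^{-R/8}\le\delta$. ∎

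**Proposition 8** (Uniform small-ball bound). *Let $B,B_1,\dots,B_L$ be independent bases with an arbitrary common distribution. Fix $\tau\in(0,1]$, $\delta\in(0,1/4]$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $Z\in H^n$ with $\|Z\|_*=1$ obeys*

$$
\begin{aligned}
\frac1L\,\#\{l:S_l>\tau/2,\ K_l\le36\}\ \ge\ &\frac14\Pr(S\ge\tau,\ K\le18)-\delta\\
&-\frac{C\sqrt n\,\tau^{-1}\log(1/\delta)\log n+\log(1/\eta)}L .
\end{aligned} \tag{10}
$$

*Proof.* Apply Lemma 6 to the test of Lemma 7. By (b), the average of the $\alpha(B_l,Z)$ is at most the left side of (10) plus $\delta$. By (a), $\mathbb E\,\alpha(B,Z)\ge\frac12\Pr(S\ge\tau,K\le18)$. ∎

### C. The role of the third moments

The test is only informative when $K$ is bounded. We now show that such bases carry a constant share of $\|Z\|_F^2$.

**Lemma 9.** *Let $\|Z\|_*=1$ and $\mu=\|Z\|_F^2$. If $B$ is drawn from an $\varepsilon$-approximate 3-design with basis structure and $\varepsilon\le\mu/12$, then*

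$$
\mathbb E\big[S\,\mathbf 1\{K\le18\}\big]\ge\mu/4 .
$$

*Proof.* Let $b$ and $h$ be as in Definition 1. A partial trace shows that (3) also holds for second tensor powers. Put $w=n\langle b,|Z|b\rangle$ and $w_0=n\langle h,|Z|h\rangle$. Then $\mathbb Ew=1$. The standard formulas for Haar moments give

$$
\mathbb Ew_0^2=\frac{n(1+\mu)}{n+1}\le2,\qquad
\mathbb Ew_0^3=\frac{n^2\,(1+3\mu+2\operatorname{tr}|Z|^3)}{(n+1)(n+2)}\le6. \tag{11}
$$

The matrix $Z\otimes Z$ is a difference of two positive semidefinite matrices whose sum is $|Z|\otimes|Z|$. Therefore

$$
\mathbb ES=n^2\,\mathbb E\langle b,Zb\rangle^2\ge\frac n{n+1}\big(\mu+(\operatorname{tr}Z)^2\big)-\varepsilon\,\mathbb Ew_0^2\ge\frac23\mu-2\varepsilon\ge\frac\mu2 .
$$

Next, $K-1=\sum_iq_i(nq_i-1)$. Jensen's inequality for the probability vector $q$ gives $(K-1)^2\le\sum_iq_i(nq_i-1)^2$. Taking expectations and using (3) and (11),

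$$
\mathbb E(K-1)^2\le\mathbb Ew^3-2\mathbb Ew^2+1\le\mathbb Ew_0^3-2\mathbb Ew_0^2+1+10\varepsilon .
$$

Since $\operatorname{tr}|Z|^3\le\mu$,

$$
\mathbb Ew_0^3-2\mathbb Ew_0^2+1\le\frac{2-n+n(3n-4)\mu}{(n+1)(n+2)}\le3\mu .
$$

Hence $\mathbb E(K-1)^2\le4\mu$. For $K>18$ we have $S\le K\le(K-1)^2/16$. It follows that $\mathbb E[S\,\mathbf 1\{K>18\}]\le\mu/4$. Subtract this from $\mathbb ES\ge\mu/2$. ∎

### D. Proof of Theorem 2 and Corollary 4

**Proposition 10.** *Let $s\ge1$ and $\eta\in(0,1)$. Draw*

$$
L\ge Cs\big(\sqrt n\,\log(n)\log^2(2s)+\log(1/\eta)\big)
$$

*bases independently from an $\varepsilon$-approximate 3-design with basis structure, where $\varepsilon\le1/(12s)$. With probability at least $1-\eta$, every $Z\in H^n$ with $\|Z\|_*\le\sqrt s\,\|Z\|_F$ obeys*

$$
\|Z\|_F\le68\,\|\mathcal A(Z)\|_2 .
$$

*Proof.* By homogeneity, we may assume $\|Z\|_*=1$. Then $\mu=\|Z\|_F^2\ge1/s$, so Lemma 9 applies.

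The mean of $S$ may come from many bases with small values or from a few bases with large values. We therefore use all scales. Let $J=\lceil\log_2(8s)\rceil$ and $\delta=1/(4608s)$. For $j=0,\dots,J$, apply Proposition 8 with $\tau_j=2^{-j}$ and failure probability $2^{-j-1}\eta$. With probability at least $1-\eta$, all these bounds hold for all $Z$. Multiply the $j$-th bound by $\tau_j$ and sum over $j$.

For the left sides, a geometric series gives $\sum_j\tau_j\mathbf 1\{S_l>\tau_j/2\}\le4S_l$. By (8), their weighted sum is at most $4\|\mathcal A(Z)\|_2^2$.

For the main terms, note that every $S\in[0,18]$ obeys

$$
\sum_j\tau_j\mathbf 1\{S\ge\tau_j\}\ge\frac{S-\tau_J}{18}.
$$

Indeed, the sum is at least $1$ if $S\ge1$, and at least $S/2$ if $\tau_J\le S<1$. Since $S\le K$ and $\tau_J\le\mu/8$, Lemma 9 gives

$$
\sum_j\tau_j\Pr(S\ge\tau_j,\ K\le18)\ge\frac{\mu/4-\mu/8}{18}=\frac\mu{144}.
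$$

In the error terms, the weight $\tau_j$ cancels the factor $\tau_j^{-1}$. Moreover, $\sum_j\tau_j\le2$ and $\sum_j(j+1)\tau_j\le4$. Altogether,

$$
4\|\mathcal A(Z)\|_2^2\ge\frac\mu{576}-2\delta-\frac{C(J+1)\sqrt n\,\log(1/\delta)\log n+2\log(4/\eta)}L .
$$

We have $2\delta=1/(2304s)\le\mu/2304$. The assumption on $L$ gives the same bound for the last term. Thus $\|\mathcal A(Z)\|_2^2\ge\mu/4608\ge\mu/68^2$. ∎

The remaining step is a standard null space argument, cf. [5].

*Proof of Theorem 2 and Corollary 4.* Apply Proposition 10 with $s=25r$ and $\eta=e^{-cL/r}$. For small $c$, its hypothesis on $L$ follows from (4). We claim that, on the resulting event, all $X,Z\in H^n$ with $\|X+Z\|_*\le\|X\|_*$ obey

$$
\|Z\|_F\le\max\big\{\sigma_r(X)/\sqrt r,\ 68\,\|\mathcal A(Z)\|_2\big\}. \tag{12}
$$

Let $\Pi$ project onto $r$ eigenvectors of $X$ whose eigenvalues are largest in modulus, and put $Q=I-\Pi$. Then $\|QXQ\|_*=\sigma_r(X)$ and $\|X\|_*=\|\Pi X\Pi\|_*+\sigma_r(X)$. Deleting off-diagonal blocks does not increase the nuclear norm, so

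$$
\|X\|_*\ge\|X+Z\|_*\ge\|\Pi X\Pi\|_*-\|\Pi Z\Pi\|_*+\|QZQ\|_*-\sigma_r(X).
$$

Hence $\|QZQ\|_*\le\sqrt r\,\|Z\|_F+2\sigma_r(X)$. The matrix $Z-QZQ$ has rank at most $2r$ and Frobenius norm at most $\|Z\|_F$. It follows that

$$
\|Z\|_*\le3\sqrt r\,\|Z\|_F+2\sigma_r(X).
$$

If $\|Z\|_*>5\sqrt r\,\|Z\|_F$, this gives $\|Z\|_F\le\sigma_r(X)/\sqrt r$. Otherwise Proposition 10 applies. This proves (12).

For Theorem 2, take $Z=X^\sharp-X$. Since $X$ is feasible for (1), we have $\|X^\sharp\|_*\le\|X\|_*$ and $\|\mathcal A(Z)\|_2\le2\xi$.

For Corollary 4, take $X=\rho$ and $Z=\rho^\sharp-\rho$. Both states have nuclear norm one. Optimality gives $\|\mathcal A(\rho^\sharp)-y\|_2\le\|e\|_2$, and so $\|\mathcal A(Z)\|_2\le2\|e\|_2$. ∎

### E. Proof of Theorem 5

Normalize $\|Z\|_*=1$. Since $Z$ has rank at most two, $\mu\ge1/2$, and Lemma 9 applies. Define

$$
T=T(B,Z)=n^2\sum_iq_i^3 .
$$

Cauchy–Schwarz gives $(\sum_ix_i^2)^2\le\|x\|_1\sum_iq_i^3$, that is,

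$$
\|P_B(Z)\|_1\ge S^2/T. \tag{13}
$$

Lemma 9 gives $\frac18\le\frac1{16}+18\Pr(S\ge\frac1{16},K\le18)$, so this probability is at least $1/288$. By (3) and (11), $\mathbb ET=\mathbb Ew^3\le7$. With $T_0=7\cdot576$, Markov's inequality yields

$$
\Pr\big(S\ge\tfrac1{16},\ K\le18,\ T\le T_0\big)\ge\tfrac1{576}. \tag{14}
$$

We test $T$ by counting triple collisions. Take $m=\lceil150\,n^{2/3}\rceil$ samples. Let $W$ be $n^2$ times the fraction of index triples on which the three outcomes $i_a$ coincide. Then $\mathbb EW=T$.

Put $\gamma=\|q\|_3\ge n^{-2/3}$, so that $T=n^2\gamma^3$. Two uniformly random triples share exactly $j\ge1$ indices with probability at most $\binom3j(3/m)^j$. In that case, both are collisions with probability $\sum_iq_i^{6-j}\le\gamma^{6-j}$. Disjoint triples are independent. Therefore

$$
\frac{\operatorname{Var}W}{T^2}\le\Big(1+\frac3{m\gamma}\Big)^3-1\le1.02^3-1\le\frac1{16}.
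$$

Say that the samples pass if $W\le4T_0$. If $T\le T_0$, they pass with probability at least $3/4$, by Markov's inequality. If $T\ge8T_0$, they pass with probability at most $1/4$, by Chebyshev's inequality. A majority vote over a constant number of rounds reduces both errors to $\delta=10^{-4}$.

On separate samples, run the test of Lemma 7 with $\tau=1/16$ and the same $\delta$. Accept if both tests accept. The combined test uses $O(n^{2/3})$ samples, and (14) shows that $\mathbb E\,\alpha(B,Z)\ge(1-2\delta)/576$.

Call a basis *good for $Z$* if $S>1/32$ and $T<8T_0$. Every other basis has $\alpha(B,Z)\le\delta$. By Lemma 6, with probability at least $1-\eta$ and for all $Z$ under consideration, the fraction of good bases among $B_1,\dots,B_L$ is at least

$$
\frac{1-2\delta}{1152}-\delta-\frac{Cn^{2/3}\log n+\log(1/\eta)}L .
$$

For $\eta=e^{-cL}$ and $L$ as in the theorem, this is at least $1/2000$. By (13), each good basis has $\|P_B(Z)\|_1\ge1/(8192\,T_0)$. This proves (6). ∎

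### F. Proof of Proposition 3

We use the following standard facts. Stabilizer bases correspond to the Lagrangian subspaces of $\mathbb F_2^{2k}$, of which there are $\prod_{i=1}^k(2^i+1)$. Two such bases are mutually unbiased if their subspaces are transversal, that is, intersect trivially (see [14]). The symplectic group acts transitively on pairs of Lagrangians with a given intersection dimension. Finally, the fraction of invertible matrices among the symmetric $d\times d$ matrices over $\mathbb F_2$ is [23]

$$
\pi_d=\prod_{i=1}^{\lceil d/2\rceil}\big(1-2^{1-2i}\big).
$$

Let $N$ count the Lagrangians that are transversal to all $L$ sampled ones. If $N>0$, all $n$ vectors of some stabilizer basis have the uniform outcome distribution in every sampled basis. It therefore suffices to show that $\Pr(N>0)\to1$.

The Lagrangians transversal to $\Lambda=\{(0,v):v\in\mathbb F_2^k\}$ are the graphs $\{(u,Au)\}$ of symmetric matrices $A$. A random Lagrangian is thus transversal to $\Lambda$ with probability

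$$
\beta=\prod_{i=1}^k(1+2^{-i})^{-1}.
$$

Euler's identity $\prod_{i\ge1}(1+z^i)^{-1}=\prod_{i\ge1}(1-z^{2i-1})$ gives $\beta\ge\pi_\infty>0.4$. Consequently, $\pi_d/\beta\le2.5$ for all $d$, and $\pi_d/\beta\le(1-2^{-d})^{-1}$ for $d\ge1$.

Now let $\dim(\Lambda\cap\Lambda')=k-d$. By transitivity, we may take

$$
\Lambda'=\{(u,v):u_i=0\text{ for }i>d,\ v_i=0\text{ for }i\le d\}.
$$

The graph of $A$ is transversal to $\Lambda'$ exactly when the leading $d\times d$ block of $A$ is invertible. A random Lagrangian is therefore transversal to both $\Lambda$ and $\Lambda'$ with probability $\beta\pi_d$. For independent uniform $\Lambda,\Lambda'$, this gives

$$
\frac{\mathbb EN^2}{(\mathbb EN)^2}=\mathbb E_{\Lambda,\Lambda'}\big(\pi_d/\beta\big)^L .
$$

The space $\Lambda$ has at most $4\cdot2^{j(k-j)}$ subspaces of dimension $j$. Each lies in $\Lambda'$ with probability $\prod_{i=k-j+1}^k(2^i+1)^{-1}$. Hence

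$$
\Pr\big(\dim(\Lambda\cap\Lambda')\ge j\big)\le4\cdot2^{-j(j+1)/2}.
$$

Splitting at $j=\lceil k/2\rceil$, we obtain

$$
\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\big(1-2^{-k/2}\big)^{-L}+4\cdot2^{-k^2/8}\cdot2.5^L .
$$

For $L\le k^2/12$, the right side tends to one, because $\log_2(2.5)/12<1/8$. The claim follows from $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$. ∎

## V. LIMITS OF THE METHOD

At rank one, the number of random stabilizer bases needed for uniform recovery lies between $c\log^2n$ and $C\sqrt n\log n$. We do not know its true order. Two observations indicate what a better upper bound would require.

First, the factor $\sqrt n$ in Proposition 8 is necessary, even for exact 3-designs. Given any $L$ bases, Ball's complex plank theorem [24] provides a unit vector $u$ whose overlap with the first vector of each basis has modulus at least $1/\sqrt L$. For $Z=uu^*$, this gives $K_l\ge n/L^2$ for all $l$. The left side of (10) then vanishes whenever $L<\sqrt n/6$. On the other hand, $S=K\ge1$ and $\mathbb EK\le2$, so $\Pr(S\ge1,K\le18)\ge8/9$.

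Second, recovery does not use the condition $K_l\le36$ on the left of (10). Even without that condition, the inequality implies a bound on locally decodable codes. Consider a code $f:\{\pm1\}^\kappa\to\{\pm1\}^n$. Suppose that, for each $j\le\kappa$, the coordinates are partitioned into quadruples, and that the product of the entries of $f(z)$ over each quadruple equals $z_j$ for every message $z$.

Let $B^{(j)}$ consist of the normalized $4\times4$ Walsh–Hadamard basis on each of these quadruples. Put $u=f(z)/\sqrt n$ and $Z=(uu^*-I/n)/(2-2/n)$. In the basis $B^{(j)}$, the outcome distribution of $u$ is uniform if $z_j=-1$, and uniform on a quarter of the outcomes if $z_j=1$. Thus $S=0$ in the first case, $S\ge3/4$ in the second, and $K\le3$ in both.

Sample $\lfloor\kappa/2\rfloor$ of these bases uniformly, and set $z_j=-1$ exactly on the sampled indices. Then (10), with $\tau=\eta=1/2$ and $\delta=1/16$, forces $\kappa=O(\sqrt n\log n)$. For these codes, this is the four-query bound of Kerenidis and de Wolf [16], and we know of no better exponent. Lowering the exponent in this weaker form of (10) would either improve that bound or have to use more of the design property than Lemma 9 does.
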